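\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\Large \bf
A Short Proof of Stochastic Stability in Aligned History-Dependent Games
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\pagestyle{empty}

\begin{abstract}
Log-linear learning selects the potential maximizers of an exact potential game.
When past play alters the utilities, however, the action profiles need not form a Markov chain, and the usual analysis does not apply.
Collins, Hines, Barboza, and Brown showed that the all-ones profile remains stochastically stable in a binary-action history-dependent game, provided the game is aligned with a potential game in which that profile is the unique potential maximizer.
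This paper gives a short, self-contained proof of their theorem, together with a finite-time bound, by driving the game and a stationary copy of the potential game with the same random numbers.
Stochastic stability has its usual meaning, in which the waiting time may depend on the temperature.
A two-player example shows that this dependence cannot be removed.
\end{abstract}

\section{Introduction}

Agents who interact repeatedly often change the environment that determines their payoffs.
Precautions against a disease lower its prevalence, for instance, and with it the reward for further precautions.

When payoffs are fixed, game theory offers precise long-run predictions.
In particular, log-linear learning in an exact potential game has a Gibbs distribution as its stationary law, and this law concentrates on the potential maximizers as the noise vanishes~\cite{blume,alos}.
Okada and Tercieux~\cite{okada} used a stochastic ordering of Markov chains to extend this selection result, under supermodularity conditions, to local potential maximizers.

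Collins, Hines, Barboza, and Brown~\cite[Theorem~1]{collins21} obtained a selection result for payoffs that depend on the entire history of play: the all-ones profile is stochastically stable in every \emph{aligned} binary-action game.
Their proof sorts unilateral deviations into six sets related by three bijections, specifies a one-step coupling in eight cases, checks its marginals, and extends it to paths.
It finishes by quoting an identity for expectations and the selection theorem for potential games.
The only other proof we know of, by Collins, Xu, and Brown~\cite{collins22}, extends the comparison to more learning rules; it also couples the path measures and then quotes the selection theorem.

In this paper, we derive the theorem from three observations.
We run the potential game alongside the history-dependent game, using the same random numbers, and start it from its Gibbs distribution.
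First, it keeps that distribution.
Second, once its profile lies below that of the history-dependent game, it stays below.
Third, it eventually visits the all-zeros profile, which lies below every profile.
The argument has no case analysis, and it uses neither the selection theorem nor the convergence theorem for Markov chains.
It also yields an explicit finite-time bound.

The tools are classical.
Coupling single-site updates so that they preserve order is the idea behind Holley's inequality~\cite{holley,ghm}; see~\cite[Proposition~2]{ferrari} for a version with one process in equilibrium, and~\cite{auletta} for such a coupling in logit dynamics.
Comparison with a stationary copy is the coupling method that goes back to Doeblin~\cite{lindvall}.
Our contribution is to observe that these devices need only the lower process to be Markov, and that together they prove the whole theorem.

\section{Model}

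\subsection{Game Formulation}

We use the model of~\cite{collins21}.
The players are $N=\{1,\dots,n\}$ and the action profiles are $A=\{0,1\}^n$.
Vectors are ordered coordinatewise, so $\vec{0}\leq a\leq\vec{1}$ for every $a\in A$.
The vector $a_{-i}$ is $a$ with coordinate $i$ removed.

A game $\hat{g}$ with utilities $\hat{U}_i:A\to\mathbb{R}$ is an \emph{exact potential game} with potential $\hat{\phi}:A\to\mathbb{R}$ if, for all $i$ and $a$,
\begin{equation*}
\hat{U}_i(1,a_{-i})-\hat{U}_i(0,a_{-i})=\hat{\phi}(1,a_{-i})-\hat{\phi}(0,a_{-i}).
\end{equation*}
A \emph{history} is a finite sequence $\alpha=(\alpha^1,\dots,\alpha^t)$ of profiles, with $t\geq1$.
A \emph{history-dependent game} $g$ assigns a utility function $U_i^\alpha:A\to\mathbb{R}$ to each player $i$ and history $\alpha$.

\begin{definition}[{\cite[Definition~1]{collins21}}]\label{def:aligned}
A history-dependent game $g$ is \emph{aligned} if there is an exact potential game $\hat{g}$, called its \emph{reference game}, for which
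\begin{enumerate}
\item $\argmax_{a\in A}\hat{\phi}(a)=\{\vec{1}\}$,
\item $U_i^\alpha(1,\alpha^t_{-i})\geq\hat{U}_i(1,a_{-i})$,
\item $U_i^\alpha(0,\alpha^t_{-i})\leq\hat{U}_i(0,a_{-i})$,
\end{enumerate}
where 2) and 3) hold for every player $i$, history $\alpha=(\alpha^1,\dots,\alpha^t)$, and profile $a$ with $a_{-i}\leq\alpha^t_{-i}$.
\end{definition}

\subsection{Learning in Games}

Fix a temperature $\tau>0$ and let $\ell(x)=1/(1+e^{-x/\tau})$.
\emph{Log-linear learning} in $g$ generates profiles $X^1,X^2,\dots$, where $X^1$ has an initial distribution $\pi$.
After history $\alpha=(\alpha^1,\dots,\alpha^t)$, a uniformly random player $i$ chooses action $1$ with probability
\begin{equation}\label{eq:p}
p_i(\alpha)=\ell\big(U_i^\alpha(1,\alpha^t_{-i})-U_i^\alpha(0,\alpha^t_{-i})\big)
\end{equation}
and action $0$ otherwise.
The other players keep their actions.
In $\hat{g}$, the corresponding probability at profile $a$ is
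\begin{equation}\label{eq:phat}
\begin{aligned}
\hat{p}_i(a)&=\ell\big(\hat{U}_i(1,a_{-i})-\hat{U}_i(0,a_{-i})\big)\\
&=\frac{\mu_\tau(1,a_{-i})}{\mu_\tau(0,a_{-i})+\mu_\tau(1,a_{-i})},
\end{aligned}
\end{equation}
where the second equality is the potential property, written in terms of the \emph{Gibbs distribution}
\begin{equation*}
\mu_\tau(a)=\frac{e^{\hat{\phi}(a)/\tau}}{\sum_{z\in A}e^{\hat{\phi}(z)/\tau}}.
\end{equation*}

The profile $\vec{1}$ is \emph{strictly stochastically stable} if for every $\epsilon>0$ there is $\mathcal{T}>0$ such that each $\tau\in(0,\mathcal{T})$ admits a waiting time $T<\infty$ with
\begin{equation}\label{eq:ss}
\Pr(X^t=\vec{1})>1-\epsilon\quad\text{for all } t>T,
\end{equation}
whatever the initial distribution $\pi$.

The order of the quantifiers matters.
The wording in~\cite{collins21} introduces $T$ together with $\mathcal{T}$, which taken literally asks for one waiting time at all small temperatures.
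The same wording appears in~\cite{brown}, whose Appendix~A identifies it with the usual notion, where $t\to\infty$ before $\tau\to0$.
That is the notion defined above.
Under the literal reading the theorem is false, even for a static game (Section~\ref{sec:example}).
Section~\ref{sec:same} shows that the literal version does hold for $g$ whenever it holds for $\hat{g}$.

\section{Main Contribution}

The result to be proved is the following.

\begin{theorem}[{\cite[Theorem~1]{collins21}}]\label{thm:ss}
Under log-linear learning in any aligned history-dependent game, the profile $\vec{1}$ is strictly stochastically stable.
\end{theorem}

We obtain it from a finite-time bound, proved in Section~\ref{sec:proof}.
Up to an error that decays geometrically, play is at $\vec{1}$ with at least the Gibbs probability of that profile.

\begin{lemma}\label{lem:bound}
Let $g$ be aligned with reference game $\hat{g}$, and let $\tau>0$.
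Put $\delta=\min_{i,a}(1-\hat{p}_i(a))>0$.
For every initial distribution and all positive integers $k,t$ with $t>kn$,
\begin{equation}\label{eq:bound}
\Pr(X^t=\vec{1})\geq\mu_\tau(\vec{1})-\big(1-(\delta/n)^n\big)^k.
\end{equation}
\end{lemma}

\subsubsection*{Proof of Theorem~\ref{thm:ss}}
Since $\vec{1}$ is the only maximizer of $\hat{\phi}$,
\begin{equation*}
\frac{1}{\mu_\tau(\vec{1})}=1+\sum_{a\neq\vec{1}}e^{(\hat{\phi}(a)-\hat{\phi}(\vec{1}))/\tau}\longrightarrow1\quad\text{as }\tau\to0.
\end{equation*}
Choose $\mathcal{T}$ so that $\mu_\tau(\vec{1})>1-\epsilon/2$ for all $\tau<\mathcal{T}$.
Given such a $\tau$, choose $k$ so that the last term of~\eqref{eq:bound} is less than $\epsilon/2$.
Then~\eqref{eq:ss} holds with $T=kn$.
\hfill$\blacksquare$

\section{A Coordination Example}\label{sec:example}

The waiting time just found is the same for all initial distributions and all games aligned with $\hat{g}$, but it depends on $\tau$.
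The following example, which is not used in the proof, shows why.
Let two players have the common utility
\begin{equation}\label{eq:example}
U_i^\alpha(a)=2a_1a_2+(1-a_1)(1-a_2)
\end{equation}
after every history $\alpha$.

\begin{proposition}
The game~\eqref{eq:example} is aligned.
If $0<\epsilon<\pi(\vec{0})$, then no pair $\mathcal{T}>0$, $T<\infty$ makes~\eqref{eq:ss} hold for all $\tau\in(0,\mathcal{T})$.
\end{proposition}

\begin{proof}
Take $\hat{U}_1$, $\hat{U}_2$, and $\hat{\phi}$ all equal to~\eqref{eq:example}, whose only maximizer is $\vec{1}$.
Against an opponent playing $b$, action $1$ pays $2b$ and action $0$ pays $1-b$.
The first increases in $b$ and the second decreases, so the game is aligned.

At $\vec{0}$, the selected player keeps action $0$ with probability $\ell(1)$.
Hence, for each fixed $t$,
\begin{equation*}
\Pr(X^t=\vec{1})\leq1-\pi(\vec{0})\,\ell(1)^{t-1}.
\end{equation*}
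As $\tau\to0$, the right side tends to $1-\pi(\vec{0})<1-\epsilon$.
\end{proof}

\section{Proof of Lemma~\ref{lem:bound}}\label{sec:proof}

\subsection{The Coupling}

Draw $X^1$ from $\pi$ and $Y^1$ from $\mu_\tau$.
For each $t\geq1$, draw a uniform player $i_t\in N$ and a uniform number $u_t\in[0,1]$.
All these draws are independent.
Step $t$ produces $X^{t+1},Y^{t+1}$ from $X^t,Y^t$ by updating only coordinate $i=i_t$:
\begin{equation}\label{eq:coupling}
\begin{aligned}
X_i^{t+1}=1&\iff u_t\leq p_i(X^1,\dots,X^t),\\
Y_i^{t+1}=1&\iff u_t\leq\hat{p}_i(Y^t).
\end{aligned}
\end{equation}
Since $(i_t,u_t)$ is independent of the past, $X$ is log-linear learning in $g$ and $Y$ is log-linear learning in $\hat{g}$.

\subsection{Three Observations}

\emph{(a) $Y^t$ has distribution $\mu_\tau$ for every $t$.}
By~\eqref{eq:phat}, each step redraws one coordinate of $Y$ from its conditional distribution under $\mu_\tau$ given the other coordinates.
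This preserves $\mu_\tau$.

\smallskip
\emph{(b) If $Y^t\leq X^t$, then $Y^{t+1}\leq X^{t+1}$.}
Apply Definition~\ref{def:aligned} with $i=i_t$, $a=Y^t$, and $\alpha=(X^1,\dots,X^t)$.
Subtracting 3) from 2) and applying the increasing function $\ell$ gives $p_i(\alpha)\geq\hat{p}_i(a)$.
By~\eqref{eq:coupling}, $Y_i^{t+1}=1$ therefore forces $X_i^{t+1}=1$, and no other coordinate changes.

\smallskip
\emph{(c) $Y$ visits $\vec{0}$ by time $kn+1$, except with probability at most $(1-(\delta/n)^n)^k$.}
Divide the first $kn$ steps into $k$ consecutive blocks of length $n$.
Each block, independently and with probability $(\delta/n)^n$, selects the players $1,\dots,n$ in order and has all its numbers $u_t$ above $1-\delta$.
Because $\hat{p}_i\leq1-\delta$, such a block sets every coordinate of $Y$ to $0$.

\smallskip
Now let $t>kn$.
If $Y$ visits $\vec{0}$ by time $kn+1$, then $Y\leq X$ at that moment, so $Y^t\leq X^t$ by (b).
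In that event $Y^t=\vec{1}$ implies $X^t=\vec{1}$.
Thus (a) and (c) give
\begin{align*}
\mu_\tau(\vec{1})&=\Pr(Y^t=\vec{1})\\
&\leq\Pr(X^t=\vec{1})+\big(1-(\delta/n)^n\big)^k.
\end{align*}
This proves Lemma~\ref{lem:bound}, and with it Theorem~\ref{thm:ss}.
\hfill$\blacksquare$

\subsection{A Remark on the Initial Profile}\label{sec:same}

If we take $Y^1=X^1$ instead, then (b) alone gives $Y^t\leq X^t$ for all $t$.
Hence $\Pr(X^t=\vec{1})\geq\Pr(Y^t=\vec{1})$ at every time and temperature when both games start from $\pi$, which recovers~\cite[Lemma~1]{collins21}.
In particular, if for a given $\pi$ and $\epsilon$ a single waiting time satisfies~\eqref{eq:ss} at all small temperatures in $\hat{g}$, then it does so in $g$ as well.

\begin{thebibliography}{99}

\bibitem{blume}
L.~E. Blume, ``The statistical mechanics of strategic interaction,'' \emph{Games and Economic Behavior}, vol.~5, no.~3, pp.~387--424, 1993.

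\bibitem{alos}
C.~Al\'os-Ferrer and N.~Netzer, ``The logit-response dynamics,'' \emph{Games and Economic Behavior}, vol.~68, no.~2, pp.~413--427, 2010.

\bibitem{okada}
D.~Okada and O.~Tercieux, ``Log-linear dynamics and local potential,'' \emph{Journal of Economic Theory}, vol.~147, pp.~1140--1164, 2012.

\bibitem{collins21}
B.~C. Collins, L.~Hines, G.~Barboza, and P.~N. Brown, ``Robust stochastic stability in dynamic and reactive environments,'' arXiv:2103.13475, 2021.

\bibitem{collins22}
B.~C. Collins, S.~Xu, and P.~N. Brown, ``A coupling approach to analyzing games with dynamic environments,'' arXiv:2207.06504, 2022.

\bibitem{holley}
R.~Holley, ``Remarks on the FKG inequalities,'' \emph{Communications in Mathematical Physics}, vol.~36, pp.~227--231, 1974.

\bibitem{ghm}
H.-O. Georgii, O.~H\"aggstr\"om, and C.~Maes, ``The random geometry of equilibrium phases,'' in \emph{Phase Transitions and Critical Phenomena}, vol.~18, pp.~1--142, Academic Press, 2001.

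\bibitem{ferrari}
P.~A. Ferrari and L.~T. Rolla, ``Yaglom limit via Holley inequality,'' \emph{Brazilian Journal of Probability and Statistics}, vol.~29, pp.~413--426, 2015.

\bibitem{auletta}
V.~Auletta, D.~Ferraioli, F.~Pasquale, and G.~Persiano, ``Mixing time and stationary expected social welfare of logit dynamics,'' arXiv:1002.3474, 2010.

\bibitem{lindvall}
T.~Lindvall, \emph{Lectures on the Coupling Method}. Wiley, 1992.

\bibitem{brown}
P.~N. Brown, H.~P. Borowski, and J.~R. Marden, ``Security against impersonation attacks in distributed systems,'' arXiv:1711.00609, 2017.

\end{thebibliography}

\end{document}
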